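# STEPWISE KNOT SELECTION QUADRUPLES THE DIMENSION: RATES OF CONVERGENCE FOR MARS AND FUNCTIONAL ANOVA MODELS

Claude

*Autonomous unpublished manuscript*

Least-squares projection onto a prescribed spline space estimates a $p$-smooth regression function with interactions of order at most $d$ at the rate $n^{-2p/(2p+d)}$. In practice the space is built stepwise, as in MARS, by adding the basis function that most reduces the residual sum of squares. We show that, for linear splines and $p\le 2d$, the worst-case rate of this rule over all designs is $n^{-2p/(2p+4d)}$, up to a logarithmic factor. The loss already occurs with one equally spaced predictor and standard normal errors. If the error variance takes two suitable positive values, the loss persists for a number of steps proportional to $n$, whatever stopping rule and deletion procedure are used. With its hierarchy restriction on interactions, MARS can remain inconsistent for as many steps. The lower bounds rest on slow points of Brownian motion and a percolation argument. Omitting the normalization in the selection criterion restores the optimal rate, up to logarithms, for every design and every functional ANOVA model.

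*Key words and phrases.* ANOVA, forward selection, greedy algorithm, least squares, MARS, rate of convergence, slow points, splines.

## 1. Introduction

Suppose we observe $Y_i=\mu(X_i)+\varepsilon_i$ for $1\le i\le n$. The design points $X_i\in[0,1]^L$ are fixed, and the errors are independent and normal with mean zero and variances $\sigma_i^2\le1$. We identify a function with its vector of values at the design points and write
$$\langle f,g\rangle=\sum_i f(X_i)g(X_i),\qquad \|f\|^2=\langle f,f\rangle,\qquad \|f\|_n^2=\|f\|^2/n .$$

Let $\mathscr S$ be a collection of subsets of $\{1,\dots,L\}$ that contains the singletons and is closed under taking subsets. Set $d=\max_{s\in\mathscr S}\#(s)$. Write $p=k+\beta$, with $k\ge0$ an integer and $0<\beta\le1$. The class $\mathscr F(p,R)$ consists of the sums $\sum_{s\in\mathscr S}\mu_s(x_s)$ whose terms have Hölder norm at most $R$. This means that their derivatives up to order $k$ are bounded by $R$ and that those of order $k$ are $\beta$-Hölder with constant $R$.

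Stone (1985, 1994) and Huang (1998) showed that least squares on a suitable space, chosen in advance, has squared error of order $n^{-2p/(2p+d)}$ in such functional ANOVA models. This is the optimal rate in dimension $d$ [Stone (1982)]. The procedures associated with that theory, however, choose the space from the data. They include TURBO [Friedman and Silverman (1989)], MARS [Friedman (1991)] and the methods of Stone, Hansen, Kooperberg and Truong (1997).

To describe the common step, call a function
$$\phi(x)=\prod_{l\in s}(x_l-t_l)_+,\qquad s\in\mathscr S,$$
a *candidate* if each knot $t_l$ is zero or an observed value of the $l$th variable. Let $G_0$ be the space of affine functions, and obtain $G_m$ from $G_{m-1}$ by adding one candidate. Let $\hat\mu_m$ be the least-squares estimate in $G_m$. If $r$ is the residual from a space $G$, then adding $\phi\notin G$ lowers the residual sum of squares by the *gain*
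$$\frac{\langle r,\phi\rangle^2}{\operatorname{dist}(\phi,G)^2}=\langle Y,f\rangle^2,\tag{1}$$
where $f$ is a unit vector in the enlarged space that is orthogonal to $G$. A candidate in $G$ has gain zero. The *gain rule* adds a candidate with the largest gain. The *inner product rule* adds one with the largest numerator in (1). Ties may be broken in any way.

In its basic form, the forward pass of MARS starts from the constant function. At each step it takes a function $B$ already entered, a variable $x_l$ not occurring in $B$ and an observed value $t$, and it enters $B\cdot(x_l-t)_+$ and $B\cdot(t-x_l)_+$. The choice minimizes the residual sum of squares, subject to a limit on the number of factors. For $L=1$ this produces exactly the spaces $G_1,G_2,\dots$ of the gain rule. Usually the forward pass is made too long and terms are then deleted.

We address three questions.

1. Does the gain rule attain the rate that is available for a prescribed space?
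2. If not, does a long forward pass followed by deletion repair it?
3. Does some other stepwise rule attain that rate?

The first two answers are negative: the gain rule behaves as though the dimension were $4d$. The third is positive up to logarithms, and the inner product rule suffices.

The exponent has a simple source. An oscillation of period $h$ and amplitude $h^p$ in $d$ variables has squared size $h^{2p}$. A candidate integrates it twice in each variable, so its gain is only of order $nh^{2p+4d}$. The difficulty lies in the second question. Once the visible signal has been fitted, the errors select the knots, and a few knots scattered over the oscillation would begin to expose it. We show that the knots need not scatter. With high probability, $cn$ successive knots can all avoid a fixed interval. Since each knot depends on all the earlier ones, we obtain this from two estimates that hold for every configuration of knots at once.

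Most theory for these models concerns estimates defined by a global criterion. Examples are free knot splines [Stone and Huang (2002)], total variation penalties [Mammen and van de Geer (1997)] and the lasso version of MARS [Ki, Fang and Guntuboyina (2024)]. The recent work of Cho and Liu (2026) and of Ferrere, Bousquet, Gamboa and Loubes (2026) uses penalties or prescribed spaces. Zhou and Shen (2001) discussed practical defects of stepwise knot selection. It is also well known that a hierarchical greedy search may not see a pure interaction; see Tan, Klusowski and Balasubramanian (2024) for trees in high dimension. We know of no earlier lower bound on the rate of MARS.

Our upper bounds build on known ideas. The one for the gain rule is essentially that of Barron, Cohen, Dahmen and DeVore (2008), which holds for any bounded dictionary. Siegel and Xu (2022) and Li and Siegel (2024) used determinants to show that the inner product rule, also called the orthogonal greedy algorithm, converges faster on compact dictionaries. We combine their argument with an estimate valid for every design. Our lower bounds show that the gain rule admits no such improvement.

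Section 2 treats one predictor and Section 3 treats general models. The theorems are proved in Sections 4–6, apart from two lemmas on linear splines that are left to Section 7. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

## 2. A lower bound for one predictor

THEOREM 1. *Let $L=1$ and $X_i=i/n$, and let $G_m$ be generated by the gain rule or, equivalently, by MARS. Given $p>0$ and $0<\alpha<1$, there are positive constants $\lambda$, $\eta$ and $c_0$ with the following property. For each $R>0$ there is a $c>0$ such that, for all large $n$ and in each of the two cases below, some $\mu\in\mathscr F(p,R)$ satisfies*
$$\inf_{g\in G_m}\|g-\mu\|_n^2\ \ge\ c\,n^{-2p/(2p+4)}\tag{2}$$
*with probability at least $1-\alpha$, simultaneously for the stated values of $m$.*

(i) *If $\sigma_i^2=1$ for all $i$, then (2) holds for every $m\le c_0(R^2n)^{1/(2p+1)}$, and also for every $m$ such that the first $m$ gains all exceed $\lambda$.*

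(ii) *If $\sigma_i^2=1$ for $X_i\le\eta$ and $\sigma_i^2=\eta$ otherwise, then (2) holds for every $m\le c_0n$.*

REMARKS. (i) The bound concerns the whole space $G_m$. It therefore covers deletion, shrinkage and cross-validation, even when these are carried out with knowledge of $\mu$.

(ii) Part (i) covers any sufficiently large threshold for entering a knot. Since $c_0$ does not depend on $R$, it also covers any forward pass whose length has the optimal order $n^{1/(2p+1)}$, for $R$ large enough.

(iii) For $p=2$, equally spaced knots give the rate $n^{-4/5}$, whereas MARS gives no better than $n^{-1/2}$. The bound (2) is slower than $n^{-4/5}$ for every $p<8$.

## 3. Functional ANOVA models

**3.1. Upper bounds.** Let $\hat m$ minimize $\|Y-\hat\mu_m\|^2+Am\log n$ over $0\le m\le n$, where $A$ is a sufficiently large constant depending only on $L$. Set $\hat\mu=\hat\mu_{\hat m}$. This estimate uses neither $p$ nor $R$.

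THEOREM 2. *Let $0<p\le 2d$ and let $n$ be large. For every design and every $\mu\in\mathscr F(p,R)$, the following hold with probability at least $1-1/n$, where $C$ depends only on $p$, $R$, $L$ and $A$:*

(i) *(gain rule)* $\ \|\hat\mu-\mu\|_n^2\le C\,(n^{-1}\log n)^{2p/(2p+4d)}$;

(ii) *(inner product rule)* $\ \|\hat\mu-\mu\|_n^2\le C\,\{n^{-1}(\log n)^{2d+1}\}^{2p/(2p+d)}$.

**3.2. Lower bounds.** The exponent in Theorem 2(i) is exact for every model.

THEOREM 3. *Let $\sigma_i^2=1$ for all $i$, and fix $\mathscr S$, $p$ and $R$. There is a $c>0$ such that the following hold for all large $n$.*

(i) *For some design and some $\mu\in\mathscr F(p,R)$, the gain rule satisfies, with probability at least $c$,*
$$\inf_{g\in G_m}\|g-\mu\|_n^2\ge c\,n^{-2p/(2p+4d)}\qquad\text{for all } m\le cn .$$

(ii) *Let $L\ge2$ and let MARS be allowed at least two factors. For some design and some infinitely differentiable $\mu(x_1,x_2)$ not depending on $n$, the spaces generated by MARS satisfy, with probability at least $c$,*
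$$\inf_{g\in G_m}\|g-\mu\|_n^2\ge c\qquad\text{for all } m\le cn .$$

Since $\hat m\le\|Y\|^2/(A\log n)=o_P(n)$, Theorems 1(ii) and 3(i) apply to the estimate in Theorem 2(i). Thus the two rules differ by a power of $n$ on the same data, although they use the same candidates and the same least-squares fit.

REMARK. As in a minimax bound, the functions in Theorems 1 and 3(i) depend on $n$. The designs in Theorem 3 have replicated points. Two cases remain open: regular designs with $d\ge2$, and the equally spaced design with constant variance and a forward pass longer than Theorem 1(i) allows.

## 4. Proof of Theorem 1

**4.1. Three lemmas.** In this subsection we rescale the first variable so that its equally spaced values are $1,2,\dots$. The *nodes* of a linear spline are its knots and the two endpoints. The *hat* at a node is the spline that equals one there and zero at the other nodes.

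The first lemma is a discrete form of classical estimates for Franklin functions [Ciesielski (1963), Gevorkyan and Kamont (2004)]. It is proved in Section 7.

LEMMA 1. *Let $f$ be a linear spline with integer nodes $1=t_0<\dots<t_k$. Set $f_j=f(t_j)$, $\ell_j=t_j-t_{j-1}$ and $\ell_0=0$. Then*
$$\sum_{i=1}^{t_k}f(i)^2\ \ge\ \frac16\sum_{j=1}^k\ell_j(f_{j-1}^2+f_j^2).\tag{3}$$
*If $f$ is orthogonal on $\{1,\dots,t_k\}$ to the hats at $t_0,\dots,t_{k-1}$, then*
$$|f_{j+1}|\ge2|f_j|\quad\text{and}\quad \ell_{j+1}|f_{j+1}|\ge\tfrac32\,\ell_j|f_j|,\qquad 0\le j<k.\tag{4}$$

Let $\xi\in\mathbb R^n$ have partial sums $S(i)$, $0\le i\le n$. Call a real number $u\in(1,n)$ *$K$-slow* for $\xi$ if there is a number $S^*$ with $|S(i)-S^*|\le K|i-u|^{1/2}$ for all $i$. Two slow points shield the interval between them, wherever the other knots lie.

LEMMA 2. *Let $u<v$ be $K$-slow for $\xi$. Let $G$ be a space of linear splines on $\{1,\dots,n\}$ whose knots are integers outside $[u,v]$. Add an integer knot $t\in[u,v]$, and let $f$ be the unit vector in (1). Then $|\langle\xi,f\rangle|\le CK$, where $C$ is an absolute constant.*

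PROOF. Expand $f$ in the hats of the enlarged space. A hat, extended by zero, has total variation 2. Summation by parts therefore gives
$$|\langle\xi,\Lambda\rangle|\le2K(2D)^{1/2}\tag{5}$$
whenever the hat $\Lambda$ is supported in an interval of length $D\ge1$ containing $u$ or $v$. By (3) and (5), the term belonging to the hat at $t$ is at most $CK$.

Let $t_0<\dots<t_k$ be the nodes to the left of $t$. Put $t_{-1}=t_0$ and $D_j=t-t_{j-1}$. Then (5) applies to the hat at $t_j$ with $D=D_j$, and (3) gives $f_k^2D_k\le6$. The hats at $t_0,\dots,t_{k-1}$ belong to $G$, so (4) holds. Hence
$$|f_j|D_j\le|f_k|D_k+\sum_{i=j}^{k-1}\ell_i|f_i|\le|f_k|D_k+2\ell_k|f_k|\le3|f_k|D_k .$$
Multiplying by $|f_j|\le2^{j-k}|f_k|$, we get $f_j^2D_j\le18\cdot2^{j-k}$. Thus these nodes contribute at most $CK$ in total. The nodes to the right of $t$ are treated in the same way, using $v$. □

The third lemma shows that the gains in another region stay large for a long time. Suppose that the $N$ smallest observed values of $x_1$ are $1,\dots,N$, each occurring once. Say that $G$ is *regular with knot set $T$* if it contains all linear splines in $x_1$ with knots in $T$, and each of its members agrees with such a spline at these $N$ design points. Here $T$ consists of observed values.

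A *cell* is an interval $D=[k4^j,(k+1)4^j]\subset[0,N]$ with integers $j\ge1$ and $k\ge0$. Let $\psi_D$ vanish outside $D$, be linear on each quarter of $D$, and take the values $0,1,-2,1,0$ at the five division points. Then $\psi_D$ is orthogonal to the affine functions. It is itself affine on every smaller cell, so the functions $\psi_D$ are mutually orthogonal. By (3), $\|\psi_D\|^2\ge|D|/2$. Set $Z_D=\langle Y,\psi_D\rangle/\|\psi_D\|$.

LEMMA 3. *There are absolute constants $C_0$ and $\pi_0>0$ with the following property. Let $w\ge4$ be a power of 4 with $N\ge100w$. Suppose that the variables $Z_D$ with $|D|\ge w$ are independent and satisfy $P(|Z_D|\le C_0\lambda^{1/2})\le\pi\le\pi_0$. Then, with probability at least $1-64\pi$, every regular space with at most $N/(25w)$ knots admits a candidate $(x_1-t)_+$, $t\le N$, whose gain exceeds $\lambda$.*

This lemma is also proved in Section 7.

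**4.2. The hidden function.** Fix a nonzero smooth function $\chi$ supported in $(1/3,2/3)$. For $0<h\le1$, set
$$\omega_h(x)=h^2\,\frac{d^2}{dx^2}\{\chi(x)\sin(x/h)\}.$$
Its $k$th derivative is $O(h^{-k})$, so $h^p\omega_h$ has bounded Hölder norm.

Let $\psi$ be a linear spline on $[1/3,2/3]$ with at most one knot and with values and slopes bounded by $B$. Two integrations by parts give $|\int\omega_h\psi|\le CBh^2$, and the integral vanishes if $\psi$ is affine. The total variation of $\omega_h\psi$ is at most $CB/h$. Therefore
$$\Big|\frac1q\sum_{i=1}^q\omega_h(i/q)\psi(i/q)\Big|\le CB\Big(h^2+\frac1{qh}\Big),\tag{6}$$
and the term $h^2$ is absent when $\psi$ is affine. Also $\int\omega_h^2\to\frac12\int\chi^2$ as $h\to0$. Consequently,
$$\inf_{\psi\ \text{affine}}\ \frac1q\sum_{q/3\le i\le2q/3}\{\omega_h(i/q)-\psi(i/q)\}^2\ge c\tag{7}$$
when $qh$ is large and $h$ is either small or equal to one.

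Take $h=n^{-1/(2p+4)}$ and $\nu=\kappa h^p\omega_h$. Put $\tau=1$ in case (i) and $\tau=\eta^{1/2}$ in case (ii). Choose $0<\kappa\le\tau$ so that $\nu$ has Hölder norm at most $R/2$. In both cases we shall have
$$Y=\nu+\tau\varepsilon'+\zeta,$$
where $\varepsilon'$ is standard normal, $\zeta_i=0$ for $i>n/10$ and, with probability at least $1-\alpha/4$,
$$\max_k\Big|\sum_{i\le k}\zeta_i\Big|\le2\tau(n/\alpha)^{1/2}.\tag{8}$$

**4.3. Knots in the middle have small gains.** We use the theorem of Kahane (1974) on two-sided slow points; see also Kahane (1985). It states that a Brownian motion $W$ almost surely has a point $u\in(0,1)$ at which
$$\limsup_{s\to u}\frac{|W(s)-W(u)|}{|s-u|^{1/2}}<\infty .$$
By scaling, every interval contains such a point. By continuity, the supremum of the ratio over $s\in[0,1]$ is then finite. Hence there is a $K_0=K_0(\alpha)$ such that, with probability at least $1-\alpha/4$, both $[0.2,0.3]$ and $[0.7,0.8]$ contain a point at which this supremum is at most $K_0$.

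Represent the partial sums of $\varepsilon'$ as $n^{1/2}W(i/n)$. Those of $\zeta$ are constant beyond $n/10$. By (8), with probability at least $1-\alpha/2$, the vector $\tau\varepsilon'+\zeta$ has $K\tau$-slow points $u\in[0.2n,0.3n]$ and $v\in[0.7n,0.8n]$. Here $K$ depends only on $\alpha$. We work on this event.

Suppose that no knot has yet been placed in $[u,v]$, and let $f$ correspond to a new knot there. Every linear piece of $f$ that meets $[n/3,2n/3]$ has length at least $n/30$. By (3), the values and slopes of $f$ on $[1/3,2/3]$, in the original scale, are at most $Cn^{-1/2}$. Since $nh^3\ge1$, (6) yields
$$|\langle\nu,f\rangle|\le C\kappa n^{1/2}h^{p+2}=C\kappa\le C\tau .$$
Together with Lemma 2, this shows that the gain is at most $\lambda\tau^2$, where $\lambda$ depends only on $\alpha$.

It follows by induction that no knot enters $[u,v]$ as long as the selected gains exceed $\lambda\tau^2$. During that time every member of $G_m$ is affine on $[1/3,2/3]$. We shall have $\mu=\nu$ there, so (7) gives (2). It remains to construct $\zeta$ and to keep the gains above $\lambda\tau^2$. Let $\pi=\min(\pi_0,\alpha/128)$ and $N=\lfloor\eta n\rfloor$, with $\eta\le1/20$.

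**4.4. Unequal variances.** In case (ii), take $\mu=\nu$. Let $\zeta_1,\dots,\zeta_N$ be independent $N(0,1-\eta)$ variables, independent of $\varepsilon'$, and let the other $\zeta_i$ vanish. The errors then have the required law, and (8) follows from Kolmogorov's inequality.

The $Z_D$ are independent and standard normal. Choose $\eta$ so small that $C_0(\lambda\eta)^{1/2}\le\pi$, and apply Lemma 3 with $w=4$ and with $\lambda\eta$ in place of $\lambda$. With probability at least $1-\alpha/2$, the first $\lfloor N/100\rfloor$ gains exceed $\lambda\tau^2$. This proves (ii).

**4.5. Equal variances.** In case (i), a smooth signal plays the role of the additional noise. For a constant $\Gamma$ and a power $w$ of 4, define on the rescaled axis
$$z=\Gamma\sum_{|D|\ge w}\psi_D/\|\psi_D\| .$$
At most one cell of each length contributes to a value of $z$ or to a partial sum of $z$. Hence $\sup|z|\le C\Gamma w^{-1/2}$, and the partial sums are at most $2\Gamma N^{1/2}$ in absolute value.

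Let $\zeta$ be the convolution of $z$ with a fixed smooth probability density, rescaled to have support $[-\theta w,\theta w]$. For any finitely supported sequence $\psi$ with total variation $V$,
$$\Big|\sum_i\{z(i-y)-z(i)\}\psi(i)\Big|\le|y|\,V\sup|z|.\tag{9}$$
For integer $y$ this follows by shifting $\psi$. It extends to real $y$ because $z$ is linear between integers.

Apply (9) to $\psi_D$, for which $V=8$. If the absolute constant $\theta$ is small enough, then $\langle\zeta,\psi_D\rangle/\|\psi_D\|\ge\Gamma/2$ for all $|D|\ge w$. Applying (9) to indicators of intervals shows that the partial sums of $\zeta$ are at most $C\Gamma N^{1/2}$ in absolute value.

Take $\mu(x)=\nu(x)+\zeta(nx)$. The $Z_D$ with $|D|\ge w$ are independent and normal, with variance one and mean at least $\Gamma/2$. Choose $\Gamma$ so large that $P(|Z_D|\le C_0\lambda^{1/2})\le\pi$, and then decrease $\eta$, if necessary, so that (8) holds.

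The Hölder norm of $\zeta(nx)$ is at most $C\Gamma w^{-1/2}(n/w)^p$. Let $w$ be the smallest power of 4 that makes this at most $R/2$. Then $w=o(n)$, so $\zeta_i=0$ for $i>n/10$ when $n$ is large. Moreover,
$$N/(25w)\ge c_0(R^2n)^{1/(2p+1)},$$
with $c_0$ depending only on $p$ and $\alpha$. Lemma 3 completes the proof. □

## 5. Proof of Theorem 2

LEMMA 4. *For every design and any candidates $\phi_1,\dots,\phi_m$, $m\ge2$, the matrix $M=(\langle\phi_i,\phi_j\rangle/n)$ satisfies $(\det M)^{1/m}\le Cm^{-3}(\log m)^{5d+3}$, where $C$ depends only on $L$.*

PROOF. Since $\det M\le1$, we may assume that $m$ is large. Set $\tau=m^{-3/2}(\log m)^{3(d+1)/2}$ and $J=\lceil\log_2(1/\tau)\rceil$.

The linear interpolant of $(x-t)_+$ at the multiples of $2^{-J}$ has error at most $\tau$. Its Faber–Schauder expansion is $\sum_{j=0}^Jc_j\Lambda_j$ with $|c_j|\le2^{-j}$. Here $\Lambda_0(x)=x$ and, for $j\ge1$, $\Lambda_j$ is the hat on a dyadic interval of length $2^{1-j}$ containing $t$. Up to an error $d\tau$, a candidate is therefore a sum over $\mathbf j\in\{0,\dots,J\}^s$ of one product $\Lambda$ of these functions, with coefficient at most $2^{-|\mathbf j|}$, where $|\mathbf j|=\sum_lj_l$.

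For fixed $s$ and $\mathbf j$ there are at most $2^{|\mathbf j|}$ possible products. No two are nonzero at the same point, so $\sum\|\Lambda\|_n^2\le1$. Retain those with $2^{-|\mathbf j|}\|\Lambda\|_n>\tau$. Their number is at most
$$\min(2^{|\mathbf j|},\,4^{-|\mathbf j|}\tau^{-2})\le\tau^{-2/3}.$$
The retained products, over all $s$ and $\mathbf j$, span a space of dimension $k\le Cm/\log m\le m/2$. Every candidate is within $\delta=C\tau(\log m)^d$ of this space in the norm $\|\cdot\|_n$.

Consequently the $m-k$ smallest eigenvalues of $M$ have sum at most $m\delta^2$. The others are at most $m$. Hence
$$(\det M)^{1/m}\le m^{k/m}(2\delta^2)^{1-k/m}\le2\delta^2(m/\delta^2)^{k/m}\le C\delta^2.\qquad\square$$

APPROXIMATION ERROR. Extend each $\mu_s$ to a Hölder function on Euclidean space, and convolve it with a smooth, compactly supported kernel of order greater than $p$ and bandwidth $h\le1$. The sum $g$ of the resulting functions satisfies $\sup|g-\mu|\le Ch^p$. Their derivatives up to order $2d$ are at most $Ch^{p-2d}$.

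Apply to each of them, in each variable, the identity
$$u(x)=u(0)+u'(0)x+\int_0^1u''(t)(x-t)_+\,dt .$$
On the design, $(x_l-t)_+$ is a convex combination of such functions with admissible knots. Thus $g$ is a constant plus a combination of candidates whose absolute coefficients sum to at most $B=Ch^{p-2d}$.

OPTIMIZATION ERROR. Let $r_k=Y-\hat\mu_k$, $e_k=\|r_k\|_n^2-\|Y-g\|_n^2$ and $\gamma_k=\max_\phi|\langle r_k,\phi\rangle|/n$. Since
$$\|r_k\|^2=\langle r_k,g\rangle+\langle r_k,Y-g\rangle\le nB\gamma_k+\tfrac12\|r_k\|^2+\tfrac12\|Y-g\|^2,$$
we have $e_k\le2B\gamma_k$.

For the inner product rule, let $\delta_k$ be the $\|\cdot\|_n$-distance of the $k$th selected candidate from $G_{k-1}$. For the gain rule, let $\delta_k=1$. Since $\|\phi\|_n\le1$, in both cases $e_{k-1}-e_k\ge\gamma_{k-1}^2/\delta_k^2$ whenever $e_{k-1}>0$. If $e_m>0$, it follows that
$$\frac1{e_k}-\frac1{e_{k-1}}\ge\frac1{4B^2\delta_k^2},\qquad 1\le k\le m .$$
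Summing and comparing the arithmetic and geometric means, we obtain $e_m\le4B^2m^{-1}(\prod_k\delta_k^2)^{1/m}$. For the inner product rule, the product is at most the Gram determinant of the selected candidates. By Lemma 4, the two rules satisfy, respectively,
$$e_m\le4B^2/m\qquad\text{and}\qquad e_m\le CB^2m^{-4}(\log m)^{5d+3}.\tag{10}$$

ESTIMATION ERROR. An orthogonal projection $Q$ of rank $k$ satisfies $E\exp(\|Q\varepsilon\|^2/4)\le2^{k/2}$, and there are at most $2^L(n+1)^d$ candidates. By a union bound, there is an $A_0=A_0(L)$ such that the following hold with probability at least $1-1/n$. First, $\|Q\varepsilon\|^2\le A_0(m+1)\log n$ for every $m$ and every projection onto the span of $\mu$, $G_0$ and $m$ candidates. Second, $\langle\varepsilon,g-\mu\rangle^2\le A_0\|g-\mu\|^2\log n$. On this event,
$$2\langle\varepsilon,\hat\mu-\mu\rangle\le\tfrac12\|\hat\mu-\mu\|^2+2A_0(\hat m+1)\log n .$$

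By the definition of $\hat m$,
$$\|Y-\hat\mu\|^2+A\hat m\log n\le\|Y-g\|^2+ne_m+Am\log n .$$
Take $A\ge2A_0$ and expand the squares. For $1\le m\le n$ we get
$$\|\hat\mu-\mu\|_n^2\le Ch^{2p}+2e_m+Cm\,n^{-1}\log n .$$
For (i), take $h^{2p+4d}=n^{-1}\log n$ and $m=\lceil h^{-4d}\rceil$. For (ii), take $h^{2p+d}=n^{-1}(\log n)^{2d+1}$ and $m=\lceil h^{-d}(\log n)^{2d}\rceil$. By (10), the right side is $O(h^{2p})$ in each case. □

## 6. Proof of Theorem 3

THE DESIGN. For (i), assume that $\{1,\dots,d\}\in\mathscr S$. For (ii), carry out the construction with $d=2$. All other variables are set to zero and play no further role. Let $0<\delta<1$ be a constant to be chosen, let $N=\lfloor\delta^2n/4\rfloor$, and let $q$ be the largest integer with $(3q)^d\le n/2$. The design has three parts.

- The *segment* consists of the points $(i/(4N+4),0,\dots,0)$, $1\le i\le N$.
- The *block* consists of the points for which $y=(2x_1-1,x_2,\dots,x_d)$ ranges over $U^d$. Here $U$ is the list $1/q,2/q,\dots,1$ together with $q$ copies of 0 and $q$ copies of 1.
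- The remaining points, at least $n/4$ of them, are placed at $(1/4,0,\dots,0)$.

Call a space *blind* if it is the sum of a space of linear splines in $x_1$, with all knots at most $1/2$, and a space of linear forms in $x_2,\dots,x_d$. A blind space is regular, and its members are affine on the block.

For (i), take $\mu=\kappa h^p\prod_{l\le d}\omega_h(y_l)$ with $h=n^{-1/(2p+4d)}$. This belongs to $\mathscr F(p,R)$ for small $\kappa$. For (ii), take $\mu=\kappa\,\omega_1(y_1)\omega_1(y_2)$. At the design points, both functions vanish outside the block. By (6) and (7), their squared $\|\cdot\|_n$-distances from any blind space are at least $c\kappa^2h^{2p}$ and $c\kappa^2$, respectively. It suffices to show that, with probability bounded away from zero, the first $\lfloor N/100\rfloor$ steps only add functions $(x_1-t)_+$ with $t\le1/2$.

THE OTHER STEPS. Suppose that this has been so up to now, and let $G$ be the current blind space. Consider any other step, and let $f$ be a unit vector in the enlarged space that is orthogonal to $G$. The reduction in the residual sum of squares is the supremum of $\langle Y,f\rangle^2$ over such $f$.

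The enlarged space is spanned by $G$ and functions that vanish on the edge $\{x_1\le1/2,\ x_2=\dots=x_d=0\}$. For a MARS step in $x_2$ with parent $B$, these functions are $Bx_2$ and $B\cdot(x_2-t)_+$. Thus $f$ is a linear spline on this edge, with the knots of $G$.

On the block, $f$ is a combination of the products
$$\prod_{l\le d}\psi_l(y_l),\qquad\psi_l\in\{1,\ y,\ \Lambda_l\},\tag{11}$$
where $\Lambda_l$ is a hat with support $[0,1]$ and interior apex. Under the uniform distribution on $U$, the smallest eigenvalue of the Gram matrix of $1,y,\Lambda_l$ is bounded below, uniformly in the apex. Indeed, the masses at 0 and 1 control the first two coefficients, and the mean of $\Lambda_l^2$ is bounded below. Hence all coefficients of $f$ in (11) are at most $Cn^{-1/2}$.

In particular, $|f|\le Cn^{-1/2}$ at $(1/2,0,\dots,0)$. The same bound holds at the replicated point $(1/4,0,\dots,0)$. On the edge, $f$ is affine between $1/2$ and the last node not exceeding $1/4$, so the bound holds on that interval too. The hats at the earlier nodes belong to $G$. By (4), the supremum and the total variation of $f$ on the segment are at most $Cn^{-1/2}$. None of these constants depends on $\delta$.

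In case (i) we have $qh^3\ge1$ for large $n$, so (6) and (11) give $|\langle\mu,f\rangle|\le C\kappa n^{1/2}h^{p+2d}=C\kappa$. In case (ii) every parent is affine in $y_1$ on the block, so each product occurring in (11) has an affine factor. Then (6) gives $|\langle\mu,f\rangle|\le C\kappa n^{1/2}/q\le C\kappa$.

THE ERRORS. Consider the following three independent events.

(a) The partial sums of the errors along the segment are at most $\delta n^{1/2}$ in absolute value, and the conclusion of Lemma 3 holds with $w=4$. The proof of that lemma derives its conclusion from an event involving only the $Z_D$, and we use that event. For a small absolute constant $\lambda$, Kolmogorov's inequality and Lemma 3 show that (a) has probability at least $1/2$.

(b) The sum of the errors at $(1/4,0,\dots,0)$ is at most $\delta n^{1/2}$ in absolute value. This has probability at least $c\delta$.

(c) With $U$ listed in increasing order, all rectangular partial sums of the errors in the block are at most $\delta n^{1/2}$ in absolute value. After division by $(3q)^{d/2}$, these sums are values of a Brownian sheet. A centered Gaussian measure on $C([0,1]^d)$ gives positive mass to every ball about zero. Hence the probability of (c) is bounded below independently of $n$.

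On these events, summation by parts gives $|\langle\varepsilon,f\rangle|\le C\delta$ for every $f$ described above. Choose $\delta$ and $\kappa$ so small that $\langle Y,f\rangle^2\le\lambda/2$. While $G$ has at most $N/100$ knots, (a) provides a knot in the segment with gain exceeding $\lambda$. Therefore none of the other steps is selected.

This proves (i) by induction, since $G_0$ is blind. For MARS we must also examine the first step, which starts from the constants. Apply the preceding comparison to $G=\operatorname{span}\{1,x_1\}$. It shows that the best first step in $x_1$ has its knot at most $1/2$ and lowers the residual sum of squares by more than $\lambda$. For a first step in $x_2$, the function $f$ is constant on the edge, and the same bounds give a reduction of at most $\lambda/2$. Thus $G_1$ is blind and the induction applies. □

## 7. Two lemmas on linear splines

PROOF OF LEMMA 1. Consider a linear piece of length $\ell$ with end values $y$ and $z$. If its two endpoints are given weight $1/2$, then the sum of squares over the piece is $a_\ell(y^2+z^2)+2b_\ell yz$, where
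$$a_\ell=\frac{2\ell^2+1}{6\ell}\ge\frac\ell3,\qquad 0\le b_\ell=\frac{\ell^2-1}{6\ell}\le\frac\ell6 .$$
The remaining weights at $t_0$ and $t_k$ only increase the diagonal of the Gram matrix of the hats. This proves (3).

Orthogonality to the hat at $t_j$ now gives
$$2(\ell_j+\ell_{j+1})|f_j|\le\ell_j|f_{j-1}|+\ell_{j+1}|f_{j+1}| .$$
If $j=0$, or if $|f_{j-1}|\le|f_j|/2$, it follows that $\ell_{j+1}|f_{j+1}|\ge(\frac32\ell_j+2\ell_{j+1})|f_j|$. Both parts of (4) follow by induction. □

PROOF OF LEMMA 3. We use a path counting argument of the Peierls type. Set $C_0=16\cdot128^{3/2}$, and call a cell *flat* if $|D|\ge w$ and $|Z_D|\le C_0\lambda^{1/2}$. Say that $D'$ *may follow* $D$ if their lengths differ by a factor of at most 4 and their distance is at most $17|D|$. The number of cells that may follow a given cell is at most an absolute constant $C_1$. A *chain* is a sequence of distinct cells, each of which may follow its predecessor.

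Call $t\in\{1,\dots,N\}$ *exceptional* if, for some $k\ge1$, there is a chain of $k$ flat cells whose first member $D$ has length $4^{k-1}w$ and lies in $[t-16|D|,t]$. With $\pi_0=1/(2C_1)$, independence gives
$$P(t\text{ is exceptional})\le\sum_{k\ge1}16\,C_1^{k-1}\pi^k\le32\pi .$$
By Markov's inequality, with probability at least $1-64\pi$ there are at most $N/2$ exceptional points. This event does not refer to any knots, and the rest of the proof is deterministic.

Let $G$ be regular with knot set $T$ and residual $r$. Suppose that every knot $t\le N$ has gain at most $\lambda$. Put $T'=(T\cap[0,N])\cup\{0,1\}$. For integers $0\le t\le N$, let $\rho(t)$ be the distance from $t$ to the *second* nearest point of $T'$. Then $\rho$ is integer valued and 1-Lipschitz, and $\rho(t)\le t$ for $t\ge1$.

Write $\phi_t=(t-x_1)_+$. This differs from $(x_1-t)_+$ by a member of $G$, and it belongs to $G$ for $t\in T'$. For $t\notin T'$, let $t'$ and $t''$ be the two nearest points of $T'$, and write $t=at'+(1-a)t''$ with $a$ real. The function $\phi_t-a\phi_{t'}-(1-a)\phi_{t''}$ is a multiple of a hat. Its height is at most $\rho(t)$, and its support has length at most $2\rho(t)$. Hence $\operatorname{dist}(\phi_t,G)^2\le2\rho(t)^3$, and (1) gives
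$$|\langle r,\phi_t\rangle|\le(2\lambda)^{1/2}\rho(t)^{3/2},\qquad0\le t\le N.\tag{12}$$

Suppose that $\rho(t)\ge4w$. The open interval $(t-\rho(t),t)$ contains at most one point of $T'$. Its closure therefore contains a cell $D(t)$ with no knot in its interior and with
$$4|D(t)|\le\rho(t)<16|D(t)| .$$
Let $b=|D(t)|/4$, and let $s_0,\dots,s_4$ be the division points of this cell. Then $\rho(s_i)\le2\rho(t)\le128b$ and
$$\psi_{D(t)}=b^{-1}(\phi_{s_0}-4\phi_{s_1}+6\phi_{s_2}-4\phi_{s_3}+\phi_{s_4}).$$
The fitted function is affine on the cell, so $\langle Y,\psi_{D(t)}\rangle=\langle r,\psi_{D(t)}\rangle$. Since $\|\psi_{D(t)}\|^2\ge2b$, (12) shows that $D(t)$ is flat.

Now list $D(t),D(t-1),\dots$ for as long as $\rho\ge4w$. The list ends because $\rho(1)=1$. At its last point $\rho=4w$, so its last cell has length $w$. Since $\rho$ is 1-Lipschitz, each cell in the list may follow the preceding one. Erasing loops leaves a chain of flat cells from $D(t)$ to a cell of length $w$. If $|D(t)|=4^{k-1}w$, this chain has at least $k$ members. Thus $t$ is exceptional.

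It follows that at least $N/2$ integers lie at distance less than $4w$ from $T'$. Hence $8w(\#(T)+2)\ge N/2$. Since $N\ge100w$, this implies that $\#(T)>N/(25w)$. □
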